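# Learning with Minimal Lipschitz Constant on Manifolds Is Fastest for Distance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to learn on a manifold is to return the function of least Lipschitz constant that attains a prescribed loss. We ask which regression functions this rule learns quickly when the loss is set at the noise level. In dimension $d\ge3$, its squared error from $N$ samples has exact order $N^{-1/d}$ unless the gradient of the regression function has constant norm. Every nonconstant smooth function is therefore learned at the worst rate. Distance functions are learned faster. For $d\ge4$ we find the exact order of the error for the distance to an arbitrary closed set. For finite sets and submanifolds it is $N^{-4/(3d-1)}$, and no nonconstant function is learned faster. These results rest on a variational formula for the amount by which a Lipschitz ball overfits around any one of its elements.

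## 1 Introduction

Cerviño et al. (2023) propose to fix a loss level $\epsilon$ and to learn a function of least manifold Lipschitz constant among those that attain it. We call this the *smoothest fit*. For the squared loss the natural level is the noise variance, since the population problem then has the regression function as its only solution.

Their statistical analysis uses uniform convergence, which gives every regression function the same rate. Their dual problem suggests that some functions are special. It is a weighted Laplacian regularization, and they justify its point-cloud form for weights bounded away from zero. By complementary slackness, an optimal weight can be positive everywhere only if the solution satisfies the eikonal equation $\|\nabla_{\mathcal M}f\|=\text{const}$. The basic solutions of this equation are distance functions, such as the cost-to-go in shortest path navigation. This raises a question: *does the smoothest fit learn these functions faster than others, and by how much?*

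It does. A Lipschitz function fits noise by using whatever slope the signal leaves unused. The smoothest fit then spends the resulting drop in training loss on lowering its Lipschitz constant, which creates bias. A distance function leaves no slope unused. Our contributions are as follows.

- **(C1)** We determine, up to constants, how much a Lipschitz ball overfits around an arbitrary regression function (Section 3.1).
- **(C2)** We show that the squared error of the smoothest fit is $o(N^{-1/d})$ exactly for solutions of the eikonal equation, and that it is never of smaller order than $N^{-4/(3d-1)}$ (Section 3.2).
- **(C3)** For the distance to any closed set, we find the order of the error in the function and in its Lipschitz constant. The answer is an explicit integral for $d\ge4$, and is within a logarithm of that integral for $d=3$ (Section 3.3).

### Related Work

Matching the loss to the noise level is the discrepancy principle of Morozov (1966). For $d\ge3$ a Lipschitz ball has Rademacher complexity of order $N^{-1/d}$, and this is the standard bound on the squared error of least squares over it (Birgé & Massart, 1993; von Luxburg & Bousquet, 2004). The general lower bound of Kur & Rakhlin (2021) for least squares is the square of the complexity, here $N^{-2/d}$. Recent preprints give risk lower bounds (arXiv:2612.35456) and sup-norm rates (arXiv:2612.09358) for Lipschitz least squares. Faster rates at special regression functions are known in isotonic and convex regression (Han et al., 2019; Kur et al., 2024). We know of no published counterpart for solutions of the eikonal equation. The nearest phenomenon is the faster convergence of empirical transport costs between separated measures (Manole & Niles-Weed, 2024).

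Several tools are borrowed. We localize with a quadratic offset, as in Chatterjee (2014) and Liang et al. (2015). We use the smoothing of Greene & Wu (1979) and the needle decomposition of Klartag (2017). Lemma 3 combines a dyadic argument from matching theory (Ajtai et al., 1984) with a Calderón–Zygmund stopping rule. It is close in spirit to the anisotropic matching theorems of Talagrand (1994).

## 2 Minimizing Lipschitz Constants at the Noise Level

We observe i.i.d. pairs $(x_n,y_n)$, $n\le N$, with $y_n=f^*(x_n)+\xi_n$. Write $\mathrm{Lip}(f)$ for the Lipschitz constant in the geodesic distance, and $\|f\|$ for the $L^2$ norm of a function under the volume measure $V$. With $R_N(f)=\frac1N\sum_n(f(x_n)-y_n)^2$, a smoothest fit $\hat f$ is any solution of

$$
\hat L=\min_f\ \mathrm{Lip}(f)\qquad\text{subject to}\quad R_N(f)\le\epsilon_N. \tag{1}
$$

This is the problem of Cerviño et al. with an empirical loss, a known manifold and no parametric restriction. Our results hold for every solution. Throughout,

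$$
a=N^{-1/d},\qquad \delta=N^{-2/(3d-1)},\qquad \gamma=\frac{d+1}{2d},\qquad \nu=\frac{2(d+1)}{3d-1}.
$$

These satisfy $\delta^2=a\delta^\gamma=a^{1+\nu/2}$. For $d\ge3$ we also have $a=o(\delta)$ and $\delta^2\ge N^{-1/2}$.

**Assumption 1.** $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge3$. The density of $x_n$ lies between two positive constants.

**Assumption 2.** $\mathrm{Lip}(f^*)=1$, $|f^*|\le B$, $|\xi_n|\le B$, $\mathbb E[\xi_n\mid x_n]=0$ and $\mathbb E[\xi_n^2\mid x_n]\ge b>0$.

**Assumption 3.** The level $\epsilon_N\ge0$ satisfies $\epsilon_N=R_N(f^*)+o_P(\delta^2)$.

Any nonconstant Lipschitz $f^*$ can be normalized as in Assumption 2 by rescaling the labels. For $d\ge4$, Assumption 3 holds with $\epsilon_N=\mathbb E\xi_n^2$. For $d=3$ it generally requires the realized noise level of the sample.

Constants $c,C>0$ depend only on $\mathcal M$ and the bounds in Assumptions 1 and 2, except in Propositions 2 and 3, where they may also depend on $f^*$. We take $N$ large. We write $X_N\asymp_P r_N$ if $X_N=O_P(r_N)$ and $\mathbb P(X_N\ge cr_N)\to1$.

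**Definition 1 (Slack).** For a 1-Lipschitz function $g$ and $t>0$, let

$$
J(g)=\int_{\mathcal M}\big(1-\|\nabla_{\mathcal M}g(x)\|^2\big)^{\gamma}dV(x),\qquad
\Psi(t)=\max_{\mathrm{Lip}(g)\le1}\big\{tJ(g)-\|g-f^*\|^2\big\}.
$$

The functional $J$ is nonnegative and concave, and the maximum is attained by compactness. We will use

$$
c\delta^2\le\Psi(a)\le Ca,\qquad \Psi(Kt)\le K^2\Psi(t)\quad(K\ge1). \tag{2}
$$

For the lower bound, take $g=(1-\eta\delta)f^*$ with $\eta$ small. For the last inequality, replace $g$ by $f^*+(g-f^*)/K$.

## 3 Learning Rates of the Smoothest Fit

The three subsections below address (C1), (C2) and (C3) in turn. Proofs are in the appendices.

### 3.1 Overfitting of a Lipschitz ball

Let $O_N=R_N(f^*)-\min_{\mathrm{Lip}(f)\le1}R_N(f)$.

**Proposition 1.** Under Assumptions 1 and 2,
$$
\mathbb E\,O_N\le C\Psi(a)\qquad\text{and}\qquad\mathbb P\big(O_N\ge c\Psi(a)\big)\to1 .
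$$
Moreover, any minimizer $\tilde f$ of $R_N$ over 1-Lipschitz functions satisfies $\mathbb E\|\tilde f-f^*\|^2\le C\Psi(a)$.

The exponent $\gamma$ has a geometric meaning. Where the slope is $1-s$, a perturbation may have slope of order $s$ along the gradient and $\sqrt s$ across it. A bump of length $\ell$ can thus have width $\ell\sqrt s$ and height $\ell s$. Giving each sample its own bump requires $\ell^ds^{(d-1)/2}=1/N$, and the height is then $as^\gamma$. Proposition 1 shows that no other way of fitting noise gains more than a constant factor.

### 3.2 From overfitting to the eikonal equation

**Proposition 2.** Under Assumptions 1–3, the following hold.

1. $\|\hat f-f^*\|^2=O_P(\Psi(a))$.
2. With probability tending to one, $\|\hat f-f^*\|^2\ge cN^{-4/(3d-1)}$ and $1-\hat L\ge c\sqrt{\Psi(a)}$.
3. If $\|\nabla_{\mathcal M}f^*(x)\|=1$ almost everywhere, then $\|\hat f-f^*\|^2=o_P(N^{-1/d})$. Otherwise $\|\hat f-f^*\|^2\asymp_PN^{-1/d}$.

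**Remark 1 (Smooth functions).** A $C^1$ function on $\mathcal M$ has a critical point. Every nonconstant $C^1$ regression function therefore falls in the slow case of item 3.

### 3.3 Distance functions

For a nonempty closed set $E\subsetneq\mathcal M$, define

$$
I_N(E)=\int_{\mathcal M}\min\Big\{N^{-1/d},\ N^{-4/(3d-1)}\,d_{\mathcal M}(x,E)^{-\nu}\Big\}\,dV(x).
$$

**Proposition 3.** Let $f^*=d_{\mathcal M}(\cdot,E)$. Under Assumptions 1–3,
$$
\|\hat f-f^*\|^2\asymp_P\Psi(a)\qquad\text{and}\qquad 1-\hat L\asymp_P\sqrt{\Psi(a)} .
$$
For $d\ge4$, $\ cI_N(E)\le\Psi(a)\le CI_N(E)$. For $d=3$, $\ cI_N(E)\le\Psi(a)\le CI_N(E)\log N$.

No regularity of $E$ or of its cut locus is needed.

## 4 Examples

For $d\ge4$ we have $\nu<1$, and Propositions 2 and 3 give the following exact orders.

| Regression function | Squared error |
|---|---|
| Any nonconstant $C^1$ function | $N^{-1/d}$ |
| Distance to $E$, where $V\{d_{\mathcal M}(\cdot,E)\le t\}\asymp t^\alpha$ and $0<\alpha<\nu$ | $N^{-(2+\alpha)/(2d)}$ |
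| Distance to a finite set or a compact submanifold of positive codimension | $N^{-4/(3d-1)}$ |

The second row is realized in a chart by the product of a Cantor set and a cube. Every exponent between the two extremes therefore occurs.

For $d=3$, bounds (8) and (9) of Appendix D show that the logarithm depends on the geometry. The distance to a point of the round sphere has error of order $N^{-1/2}$. The distance to a smooth closed surface, whose rays have length bounded below, has error of order $N^{-1/2}\log N$.

These are rates for the estimator (1). For comparison, the minimax rate over a Lipschitz ball is $N^{-2/(d+2)}$ (Stone, 1982). The best rate of (1) is faster than this for $d=3,4$, equal for $d=5$, and slower for $d\ge6$.

## 5 Conclusion

At the noise level, minimizing the Lipschitz constant adapts to the eikonal equation and gains nothing from higher smoothness. Its squared error ranges from $N^{-4/(3d-1)}$ to $N^{-1/d}$, and both ends are attained. The arguments do not cover $d\le2$, parametric classes or estimated manifolds.

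## References

- Ajtai, Komlós, Tusnády. On optimal matchings. *Combinatorica*, 1984.
- Bakry, Gentil, Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Birgé, Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
- Boucheron, Lugosi, Massart. *Concentration Inequalities*. Oxford, 2013.
- Cerviño, Chamon, Haeffele, Vidal, Ribeiro. Learning globally smooth functions on manifolds. *ICML*, 2023. arXiv:2210.00301.
- Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
- Feldman, McCann. Monge's transport problem on a Riemannian manifold. *Trans. AMS*, 2002.
- Greene, Wu. $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. *Ann. Sci. ENS*, 1979.
- Han, Wang, Chatterjee, Samworth. Isotonic regression in general dimensions. *Ann. Statist.*, 2019.
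- Klartag. Needle decompositions in Riemannian geometry. *Mem. AMS*, 2017. arXiv:1408.6322.
- Kur, Gao, Guntuboyina, Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 2024.
- Kur, Rakhlin. On the minimal error of empirical risk minimization. *COLT*, 2021.
- Liang, Rakhlin, Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- von Luxburg, Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 2004.
- Manole, Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.
- Meir, Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- Morozov. On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.*, 1966.
- Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
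- Talagrand. The transportation cost from the uniform measure to the empirical measure in dimension $\ge3$. *Ann. Probab.*, 1994.
- *Risk and bias of least squares in convex and Lipschitz regression.* arXiv:2612.35456, 2026.
- *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations.* arXiv:2612.09358, 2026.

## A Smoothing Lipschitz Functions

Let $\mathcal H$ be the set of 1-Lipschitz functions bounded by $3B+1+\operatorname{diam}\mathcal M$. It contains every 1-Lipschitz $f$ with $R_N(f)\le B^2+1$. It also contains the maximizers in $\Psi(t)$ for small $t$.

Fix a small $\rho>0$ and put $R=3\sqrt d$. Let $\{z_j\}$ be a maximal $\rho$-separated set and $\{A_j\}$ its Voronoi partition, so that $B(z_j,\rho/2)\subset A_j\subset B(z_j,\rho)$. On $B(z_j,5R\rho)$ we use normal coordinates, and $D$ denotes the coordinate gradient. The metric there is Euclidean up to a factor $1+O(\rho^2)$. We can thus fix $\kappa=1+O(\rho^2)$ such that $|Dg(x)|\le(\kappa-\rho^2)\|\nabla_{\mathcal M}g(x)\|$ for all $g$.

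For $g\in\mathcal H$, let $q_j(g)$ be the Lebesgue average of $Dg$ on $B_j=B(z_j,R\rho)$, and set

$$
s_j(g)=\kappa-|q_j(g)|\in[\rho^2,\kappa],\qquad S(g)=\rho^d\sum_js_j(g)^\gamma .
$$

Let $Tg(x)$ be the average of $g(\exp_xw)$ over $|w|\le2R\rho$.

**Lemma 1.** There are a constant $\theta>0$ and a number $\kappa'=1+O(\rho^2)$ such that the following hold for all $g\in\mathcal H$, with $\tilde g=Tg/\kappa'$.

- (a) If $\psi$ is Lipschitz and $|q_j(g)+D\psi/\theta|\le\kappa$ a.e. on each $A_j$, then $\mathrm{Lip}(\tilde g+\psi/\kappa')<1$.
- (b) $cJ(g)\le S(g)\le CJ(\tilde g)$.
- (c) $\|\tilde g-g\|^2\le C\rho^2S(g)$.

*Proof.* Work in chart $j$, using the orthonormal frame given by the inverse square root of the metric. Then $\exp_xw=x+w+O(\rho^3)$, and its derivatives in $x$ and in $w$ are $\mathrm{Id}+O(\rho^2)$. For $x\in A_j$, let $m_x$ be the law of $\exp_xw$ for uniform $w$. It has density at most $C\rho^{-d}$, and it dominates a constant multiple $\theta$ of the uniform law on $B_j$. Since $DTg(x)=\int Dg\,dm_x+O(\rho^2)$,

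$$
|DTg(x)-\theta q_j|\le(1-\theta)\kappa+C\rho^2 .
$$

Taking $\kappa'=1+C'\rho^2$ with $C'$ large gives (a). It also gives $\|\nabla_{\mathcal M}\tilde g(x)\|\le1-\theta s_j/2$ on $A_j$, which proves the second inequality in (b). For the first, note that $1-\|\nabla_{\mathcal M}g(x)\|^2\le2(\kappa-|Dg(x)|)$. The right side has average at most $2s_j$ on $B_j$, and Jensen's inequality applies.

For (c), let $B_j'=B(z_j,3R\rho)$. The mean of $m_x$ is $x+O(\rho^3)$, so the Poincaré inequality for $g(x)-q_j\cdot x$ gives

$$
\int_{A_j}|Tg-g|^2\le C\rho^2\int_{B'_j}|Dg-q_j|^2+C\rho^{d+6}.
$$

On each $B_k$, the average of $|Dg-q_k|^2$ is at most $\kappa^2-|q_k|^2\le2\kappa s_k$. Nearby charts differ by a rigid motion up to $O(\rho^2)$ in $C^1$. If the closures of $A_k$ and $A_l$ meet, then $B_k\cap B_l$ has volume at least $c\rho^d$, and hence $|q_k-q_l|^2\le C(s_k+s_l)$ in a common chart. Chaining over the boundedly many cells that meet $B'_j$ gives

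$$
\int_{B'_j}|Dg-q_j|^2\le C\rho^d\sum_{k:\,A_k\cap B_j'\ne\emptyset}s_k .
$$

Sum over $j$ and use $\rho^2\le s_k\le Cs_k^\gamma$. Division by $\kappa'$ adds $O(\rho^4)\le C\rho^2S(g)$. ∎

## B Proof of Proposition 1

We first construct a function that fits the noise.

**Lemma 2.** Let $g=g_N\in\mathcal H$ and $\Lambda=\Lambda_N\in[1/2,1]$ be deterministic. There is a random $f$ with $\mathrm{Lip}(f)<\Lambda$ and

$$
R_N(f)-R_N(f^*)\le C_1\|\Lambda g-f^*\|^2-c_1aJ(g)+o_P(\delta^2).
$$

*Proof.* Take $\rho=\sqrt a/\log N$ and $\ell_j=as_j^{\gamma-1}$. Since $s_j\ge\rho^2$, we have $\ell_j/\rho\le\rho^{1/d}\log^2N\to0$. A box of length $\ell_j$ along $q_j$ and width $\ell_j\sqrt{s_j}$ in the other directions has volume $1/N$. Place at least $cN\rho^d$ disjoint boxes of this kind in $B(z_j,\rho/2)$.

In each box $U$ put a rescaled copy $\psi_U$ of a fixed Lipschitz bump, of height $\eta\ell_js_j=\eta as_j^\gamma$. Its slope is at most $C\eta s_j$ along $q_j$ and $C\eta\sqrt{s_j}$ across it. For a small constant $\eta$,

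$$
|q_j\pm D\psi_U/\theta|^2\le(\kappa-s_j/2)^2+s_j/4\le\kappa^2 .
$$

Let $Y_U=\sum_n\xi_n\psi_U(x_n)$, $\psi=\sum_U\operatorname{sign}(Y_U)\psi_U$ and $f=\Lambda(\tilde g+\psi/\kappa')$. By Lemma 1(a), $\mathrm{Lip}(f)<\Lambda$.

We have $\mathbb EY_U^2\ge c(as_j^\gamma)^2$ and $\mathbb EY_U^4\le C(as_j^\gamma)^4$, so $\mathbb E|Y_U|\ge cas_j^\gamma$ by Hölder's inequality. Hence $\frac1N\sum_n\xi_n\psi(x_n)=\frac1N\sum_U|Y_U|$ has mean at least $caS(g)$. One sample changes it by $O(a/N)$, so its variance is $O(a^2/N)$.

For the deterministic function $\varphi=\Lambda\tilde g-f^*$, Chebyshev's inequality bounds both $\frac1N\sum_n\varphi(x_n)^2$ and $|\frac1N\sum_n\xi_n\varphi(x_n)|$ by $C\|\varphi\|^2+O_P(1/N)$. Also $\psi^2\le Ca^2=o(\delta^2)$. Expanding the square and using Lemma 1(c),

$$
R_N(f)-R_N(f^*)\le C\|\Lambda g-f^*\|^2+(C\rho^2-ca)S(g)+o_P(\delta^2).
$$

Conclude with $\rho^2=o(a)$ and Lemma 1(b). ∎

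For the upper bound take $\rho=\sqrt a$, so that $N\rho^d=\sqrt N$. In chart $j$, with any deterministic orientation, let $Q=[-3\rho,3\rho]^d\subset B_j$. Let $\mathcal F(s)$ consist of the mean-zero functions $F$ on $Q$ such that

- $x\mapsto x^1+F(x)$ is 1-Lipschitz in the Euclidean metric, and
- the average of $-\partial_1F$ is at most $s$.

The first condition implies

$$
|DF|^2\le-2\partial_1F. \tag{3}
$$

With independent uniform signs $\omega_n$, put $Z_j(s)=\sup_{F\in\mathcal F(s)}\frac1N\sum_{n:\,x_n\in A_j}\omega_nF(x_n)$.

**Lemma 3.** For $a\le s\le2$, $\ \mathbb EZ_j(s)\le C\rho^das^\gamma$.

*Proof.* By Jensen's inequality, adding points with independent signs cannot decrease the expected supremum. At the cost of a factor 2, we may therefore take the sample size to be Poisson with mean $2N$. Disjoint regions are then independent.

*Step 1: rescaling.* Choose $\ell\asymp as^{\gamma-1}$ and $w\asymp\ell\sqrt s$ so that $n_1=6\rho/\ell$ and $n_2=6\rho/w$ are powers of two with $n_1\le n_2$. Then $n_1\ge cN^{1/(2d^2)}$ and $n_2\le CN$.

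Divide the first coordinate by $\ell$ and the others by $w$, and put $G=F/(\ell s)$. The cube becomes a box $\Omega$ of $|\Omega|\asymp N\rho^d$ unit cells, each containing $O(1)$ points on average. It suffices to prove

$$
\mathbb E\sup_G\sum_n\omega_nG(x_n)\le C|\Omega| .
$$

Let $G_k$ be the average of $G$ on cell $k$, and define

$$
\sigma_k=G_k-G_{k+e_1},\qquad\tau_k=\sum_{i\ge2}|G_k-G_{k+e_i}|,
$$

where differences leaving $\Omega$ are set to zero. By (3),

$$
\sigma_k\ge0,\qquad\sum_k\sigma_k\le|\Omega|,\qquad\sum_k\tau_k^2\le C|\Omega|. \tag{4}
$$

Before rescaling, a displacement $\Delta=(\Delta^1,\Delta')$ with $\Delta^1>0$ increases $F$ by at most $|\Delta|-\Delta^1\le|\Delta'|^2/(2\Delta^1)$. Since $w^2/\ell\asymp\ell s$, a sample point $x$ in cell $k$ satisfies

$$
G_{k+2e_1}-C\le G(x)\le G_{k-2e_1}+C. \tag{5}
$$

These cells exist because $A_j$ lies in the middle third of $Q$.

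*Step 2: a dyadic bound.* A block of level $m$ is a dyadic box with first side $\min(2^m,n_1)$ and other sides $2^m$. Write $P^+$ for the parent of a block $P$, $G_P$ for the average of $G$ on it, and $\zeta(P)$ for the sum of its signs. Since $G_\Omega=0$,

$$
\sum_k\zeta(k)G_k=\sum_{P\ne\Omega}\zeta(P)(G_P-G_{P^+}).
$$

The discrete Poincaré inequality gives $|G_P-G_{P^+}|\le C2^m|P|^{-1}\sum_{k\in P^+}(\sigma_k+\tau_k)$. Let $W_k$ count the points in the cells $k+ie_1$ with $|i|\le2$, and put

$$
U_k=W_k+\sum_mU_k^{m},\qquad U^m_k=2^m\sum_{P\text{ of level }m:\ k\in P^+}\frac{|\zeta(P)|}{|P|}.
$$

Together with (5), this yields

$$
\sum_n\omega_nG(x_n)\le C\sum_kU_k(1+\tau_k+\sigma_k). \tag{6}
$$

For $q\ge2$, Khintchine's inequality gives $\|\zeta(P)\|_{L^q}\le C_q|P|^{1/2}$. Since $d\ge3$, the quantity $2^m|P|^{-1/2}$ is at most $\min(2^m,n_1)^{-1/2}$. With $\beta=1/(4d^2)$, the bounds on $n_1$ and $n_2$ then give

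$$
\|U^m_k\|_{L^q}\le C_q2^{-\beta m},\qquad\|U_k\|_{L^q}\le C_q .
$$

By Cauchy–Schwarz and (4), the terms $U_k(1+\tau_k)$ in (6) contribute at most $C|\Omega|$ to the expected supremum.

*Step 3: the term containing $\sigma$.* Only an $\ell^1$ bound on $\sigma$ is available, so we must prevent it from concentrating where $U$ is large. A *plate* of level $r$ is a dyadic box with first side 1 and other sides $2^r$. Plates of side $n_2$ are called *slices*. Write $U_\Pi$ and $\sigma_\Pi$ for averages over a plate $\Pi$.

For $m<r$, the average of $U^m$ over a plate of level $r$ is an average of $2^{(r-m-1)(d-1)}$ independent variables. By the Marcinkiewicz–Zygmund inequality, its centered $L^q$ norm is at most $C_q2^{-\beta m}2^{-(r-m)}$. The $W_k$ are also independent along a plate. Summing over $m$,

$$
\|U_\Pi-\mathbb EU_\Pi\|_{L^q}\le C_q2^{-\beta r}.
$$

Fix a constant $H\ge1+\max_k\mathbb EU_k$, and call $\Pi$ *heavy* if $U_\Pi>H$. With $q=6/\beta$, a plate of level $r$ is heavy with probability at most $C2^{-6r}$. Let $H^*$ be the maximum of $H$ and the averages of $U$ over the $n_1$ slices. Then $\mathbb EH^*\le H+C(n_1n_2^{-6})^{1/q}\le C$.

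Let $\mathcal P$ be the family of maximal plates among those with a heavy child. These plates are disjoint, and each is either a slice or not heavy. No cell outside them is heavy. Since $\sigma\ge0$,

$$
\sum_kU_k\sigma_k\le H^*\sum_k\sigma_k+\sum_{\Pi\in\mathcal P}\sum_{k\in\Pi}U_k(\sigma_k-\sigma_\Pi).
$$

For $i\ge2$ we have $|\sigma_k-\sigma_{k+e_i}|\le\tau_k+\tau_{k+e_1}$. The Poincaré inequality on each plate, Cauchy–Schwarz and (4) bound the double sum by $C(|\Omega|\,\Xi)^{1/2}$, where

$$
\Xi=\sum_{\Pi\in\mathcal P}4^{\operatorname{level}(\Pi)}\sum_{k\in\Pi}U_k^2 .
$$

This variable does not depend on $G$, and

$$
\mathbb E\,\Xi\le C\sum_r4^r\sum_k\|U_k\|_{L^4}^2\,2^{-3r}\le C|\Omega|.
$$

This bounds the last term of (6). ∎

Next we combine the cells. Let $\mathsf P$ and $\mathsf P_N$ denote population and sample means, and define

$$
\Gamma_N=\sup_{f\in\mathcal H}\Big\{R_N(f^*)-R_N(f)+\tfrac12\mathsf P(f-f^*)^2\Big\}\ge0 .
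$$

**Lemma 4.** $\mathbb E\,\Gamma_N\le C\Psi(a)$.

*Proof.* With $h=f-f^*$, the expression in braces equals $(\mathsf P_N-\mathsf P)(2\xi h-h^2)-\frac12\mathsf Ph^2$. The contraction inequality remains valid when a term independent of the signs is added inside the supremum (Meir & Zhang, 2003). Symmetrization and contraction therefore give

$$
\mathbb E\,\Gamma_N\le C\,\mathbb E\sup_{f\in\mathcal H}\Big\{\frac1N\sum_n\omega_nh(x_n)-c_2\|h\|^2\Big\}. \tag{7}
$$

*Step 1: uniformity in $s$.* Let $Z$ be a supremum of sums of centered i.i.d. variables bounded by $M$, and let each sum have variance at most $v$. Then $\operatorname{Var}Z\le2M\,\mathbb EZ+v$ (Boucheron et al., 2013, Theorem 11.10).

Functions in $\mathcal F(s)$ satisfy $|F|\le C\rho$. By (3) and the Poincaré inequality, they also satisfy $\int_QF^2\le C\rho^{d+2}s$. If $\mu_s=C\rho^das^\gamma$ is the bound of Lemma 3, it follows that

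$$
\mathbb E\big(Z_j(s)-2\mu_s\big)_+\le\frac{\operatorname{Var}Z_j(s)}{\mu_s}\le\frac{C(\rho+s^{1-\gamma})}N .
$$

Let $\mathcal E$ be the sum of these positive parts over all $j$ and all dyadic $s\in[a,2]$. Then $\mathbb E\,\mathcal E\le C\rho^{-d}/N=CN^{-1/2}$.

*Step 2: orientation.* Orient chart $j$ so that $q^*=q_j(f^*)$ is a nonnegative multiple of $e_1$. Given $f\in\mathcal H$, put $g=(f+f^*)/2$, $q=q_j(f)$ and $s_j=s_j(g)$. Let $e$ be a unit vector along $q+q^*$. Then

$$
(\kappa-e\cdot q)+(\kappa-e\cdot q^*)=2s_j .
$$

Both terms are nonnegative. Hence $\kappa-|q|\le2s_j$, and both $q$ and $q^*$ lie within $C\sqrt{s_j}$ of $\kappa e$. Since $|q^*-\kappa e_1|\le|q^*-\kappa e|$, we obtain

$$
2\kappa(\kappa-e_1\cdot q)=|q-\kappa e_1|^2+\kappa^2-|q|^2\le Cs_j .
$$

Let $F_j$ be $f/\kappa-x^1$ minus its mean on $Q$. Because $-\partial_1F_j\in[0,2]$ and $s_j\ge a$, we have $F_j\in\mathcal F(s)$ for some dyadic $s\in[a,2]$ with $s\le Cs_j$.

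*Step 3: summation.* Define $F_j^*$ from $f^*$ in the same way. On $A_j$ we have $h=\bar h_j+\kappa(F_j-F_j^*)$, where $\bar h_j$ is the mean of $h$ on $Q$. These three terms contribute to $\frac1N\sum_n\omega_nh(x_n)$ as follows.

- The contribution of the $F_j^*$ does not depend on $f$ and has mean zero.
- The contribution of the $F_j$ is at most $CaS(g)+C\mathcal E$.
- Let $\zeta_j$ be the sum of the signs in $A_j$. Since $\rho^d\sum_j\bar h_j^2\le C\|h\|^2$, the contribution of the $\bar h_j$ is at most $\frac{c_2}2\|h\|^2+CN^{-2}\rho^{-d}\sum_j\zeta_j^2$. The last term has mean $CN^{-1/2}$.

It remains to bound $aS(g)$. For $K\ge1$, Lemma 1 and the definition of $\Psi$ give

$$
cKaS(g)\le KaJ(\tilde g)\le\Psi(Ka)+\|\tilde g-f^*\|^2\le K^2\Psi(a)+\|h\|^2+CaS(g).
$$

For large $K$ this implies $aS(g)\le CK\Psi(a)+C\|h\|^2/K$. Choose $K$ so large that the remaining offset $\frac{c_2}2\|h\|^2$ in (7) absorbs the last term. Then $\mathbb E\,\Gamma_N\le C\Psi(a)+CN^{-1/2}$, and $N^{-1/2}\le\delta^2\le C\Psi(a)$ by (2). ∎

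*Proof of Proposition 1.* Since $\tilde f\in\mathcal H$, we have $O_N+\frac12\mathsf P(\tilde f-f^*)^2\le\Gamma_N$. Lemma 4 gives both upper bounds.

For the lower bound, apply Lemma 2 with $\Lambda=1$ and with $g$ maximizing $\Psi(c_1a/C_1)$. This gives $O_N\ge C_1\Psi(c_1a/C_1)-o_P(\delta^2)$, and (2) finishes the proof. ∎

## C Proof of Proposition 2

*The Lipschitz constant.* Let $g$ maximize $\Psi(c_1a/(2C_1))$, and let $\Lambda=1-\eta\sqrt{\Psi(a)}$. Then $\|\Lambda g-f^*\|^2\le2\|g-f^*\|^2+C\eta^2\Psi(a)$. Lemma 2 and (2) provide $f$ with $\mathrm{Lip}(f)<\Lambda$ and

$$
R_N(f)-R_N(f^*)\le(C\eta^2-c)\Psi(a)+o_P(\delta^2).
$$

For small $\eta$, Assumption 3 makes $f$ feasible in (1) with probability tending to one. On that event $1-\hat L\ge\eta\sqrt{\Psi(a)}$.

*The upper bound.* It follows that $\hat f\in\mathcal H$ with probability tending to one. Then

$$
\tfrac12\mathsf P(\hat f-f^*)^2\le\Gamma_N+\epsilon_N-R_N(f^*),
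$$

and Lemma 4 proves item 1.

*The lower bound for all $f^*$.* For a deterministic $t=t_N\to0$, let

$$
\Lambda=\min\{\mathrm{Lip}(f):\|f-f^*\|\le t\},
$$

and write a minimizer as $\Lambda g_t$. We have $\Lambda\le1$, and $\Lambda\to1$ by lower semicontinuity. Thus $g_t\in\mathcal H$ for large $N$. If some feasible $f$ has $\mathrm{Lip}(f)<\Lambda$, then $\hat L<\Lambda$, and consequently $\|\hat f-f^*\|>t$.

Take $t=\eta\delta$ and $g=(1-t)g_t$. Then $\|\Lambda g-f^*\|\le Ct$ and $J(g)\ge ct^\gamma$. The bound of Lemma 2 becomes $(C\eta^2-c\eta^\gamma+o_P(1))\delta^2$. For small $\eta$, the resulting $f$ is feasible with probability tending to one. This completes item 2.

*The dichotomy.* Suppose $J(f^*)=0$. The maximizers $g$ in $\Psi(a)$ converge to $f^*$ in $L^2$, hence weakly in $H^1$. Lower semicontinuity of the Dirichlet energy forces $\int(1-\|\nabla_{\mathcal M}g(x)\|^2)\,dV\to0$. Thus $\Psi(a)\le aJ(g)=o(a)$, and item 1 applies.

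Suppose instead that $J(f^*)>0$. Let $\mathsf H_\tau$ be the heat semigroup, and let $\mathrm{Ric}\ge-K$ with $K\ge0$. We use the standard bounds (Bakry et al., 2014)

$$
\mathrm{Lip}(\mathsf H_\tau\varphi)\le e^{K\tau}\mathrm{Lip}(\varphi),\qquad
\|\nabla\mathsf H_\tau\varphi\|_{L^2}\le\tau^{-1/2}\|\varphi\|,\qquad
\|\mathsf H_\tau\varphi-\varphi\|\le\tau^{1/2}\|\nabla\varphi\|_{L^2}.
$$

Take $t=\eta\sqrt a$, $\tau=\eta a$ and $g=e^{-K\tau}\mathsf H_\tau g_t\in\mathcal H$. Since $\mathsf H_\tau f^*\to f^*$ in $H^1$,

$$
\|\Lambda g-f^*\|^2\le C\eta a,\qquad\|\nabla g-\nabla f^*\|_{L^2}\le C\sqrt\eta+o(1).
$$

For small $\eta$ and large $N$, we get $J(g)\ge J(f^*)/2$. The bound of Lemma 2 is then at most $-ca+o_P(\delta^2)$. As before, $\|\hat f-f^*\|>\eta\sqrt a$ with probability tending to one. The matching upper bound is item 1 together with (2). ∎

## D Proof of Proposition 3

A *ray* of a 1-Lipschitz function $u$ is a maximal nondegenerate geodesic segment along which $u$ increases at unit speed. The endpoints of rays form a null set (Feldman & McCann, 2002).

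By Klartag (2017, Theorem 1.4), the restriction of $V$ to the union of the interiors of rays disintegrates into measures $\mu_I$ on the rays $I$. If $\mathrm{Ric}\ge-K$, almost every $\mu_I$ has a density $\varrho=e^{-W}$ in arc length, with $W''\ge-K+(W')^2/(d-1)$. Equivalently, $\phi=\varrho^{1/(d-1)}$ satisfies $\phi''\le K\phi/(d-1)$. Sturm comparison then gives the following property.

> **(D)** On any subinterval of a ray, the supremum of $\varrho$ is at most $C$ times its infimum over the middle half of that subinterval.

Let $e(x)$ be the distance from $x$ to the nearer end of its ray. Set $e(x)=0$ if $x$ is interior to no ray.

**Lemma 5.** For any 1-Lipschitz $f^*=u$,

$$
\Psi(a)\le C\int_{\mathcal M}\min\{a,\ \delta^2e(x)^{-\nu}\}\,dV(x). \tag{8}
$$

*Proof.* Let $g$ be 1-Lipschitz and $h=g-u$. Along a ray, $s=-h'$ lies in $[0,2]$, and $1-\|\nabla_{\mathcal M}g(x)\|^2\le2s$ almost everywhere.

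Partition each ray into intervals $A$ whose length $r$ is comparable to, and at most one third of, their distance from the ends. The concentric triples $3A$ have bounded overlap. By (D), $\varrho$ is comparable to a constant on each triple.

Let $M_A^2$ be the arc-length average of $h^2$ on $3A$. Since $h$ is monotone, $\int_As\le r^{-1}\int_{3A}|h|\le3M_A$. By the inequalities of Jensen and Young, for any $\eta>0$,

$$
\frac ar\int_A(2s)^\gamma\le Ca\min\{1,(M_A/r)^\gamma\}\le\eta M_A^2+C_\eta\min\{a,\delta^2r^{-\nu}\}.
$$

Here we used $a^{2/(2-\gamma)}=\delta^2$ and $2\gamma/(2-\gamma)=\nu$. Multiply by $\mu_I(A)$, sum over $A$ and integrate over rays. For small $\eta$, the terms containing $M_A$ total at most $\|h\|^2$. Off the rays, bound the integrand of $aJ(g)$ by $a$. ∎

*Proof of Proposition 3.* Let $u=d_{\mathcal M}(\cdot,E)$. Almost every $x\notin E$ is interior to a ray $I$, and its length satisfies $|I|\ge u(x)$.

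*Upper bound on $\Psi$.* By (D), $\varrho\le C\mu_I(I)/|I|$. Therefore

$$
\int_I\min\{a,\delta^2e^{-\nu}\}\,d\mu_I\le\frac{C\mu_I(I)}{|I|}\int_0^{|I|}\min\{a,\delta^2t^{-\nu}\}\,dt\le C\chi_N\,\mu_I(I)\min\{a,\delta^2|I|^{-\nu}\}. \tag{9}
$$

Here $\chi_N=1$ if $d\ge4$, where $\nu<1$, and $\chi_N=\log N$ if $d=3$, where $\nu=1$. Use $|I|\ge u(x)$ and integrate over rays. On $E$ the integrand of $I_N(E)$ equals $a$. Lemma 5 then gives $\Psi(a)\le C\chi_NI_N(E)$.

*Lower bound on $\Psi$.* Put $s(t)=\min\{1,\sqrt a/t\}^{1+\nu/2}$. Since $\gamma(1+\nu/2)=\nu$, we have $I_N(E)=a\int s(u)^\gamma dV$. For $0<\eta<1$, let

$$
g=u+\eta\int_u^\infty s(t)\,dt .
$$

Then $\|\nabla_{\mathcal M}g(x)\|\le1-\eta s(u(x))$ almost everywhere, and $(g-u)^2\le C\eta^2a\,s(u)^\gamma$. Hence $\Psi(a)\ge(\eta^\gamma-C\eta^2)I_N(E)$, and we take $\eta$ small.

*The errors.* Since $E\ne\mathcal M$, there is $r_0>0$ such that the rays of length at least $r_0$ carry positive volume. When $\hat L\le1$, the function $\hat f-u$ decreases along each ray at rate at least $1-\hat L$. Applying (D) on the middle halves of these rays gives $\|\hat f-u\|\ge c(1-\hat L)$. By Proposition 2, with probability tending to one,

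$$
c\sqrt{\Psi(a)}\le1-\hat L\le C\|\hat f-f^*\|,
$$

and the right side is $O_P(\sqrt{\Psi(a)})$. ∎
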